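\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\biboptions{compress}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{Positive entropy forces infinite Hausdorff dimension\\ for smooth time fractional functional differential equations}
\author{Claude}
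\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the attractors of autonomous time fractional neutral functional differential equations in $\R^d$, with Caputo orders in $(0,1)$ and a stable difference operator. Equations without delay are included. For smooth equations of order one, compact invariant sets have finite dimension. We show that this fails for every chaotic fractional equation whose right-hand side has a H\"older continuous derivative on bounded sets: each compact invariant set of positive topological entropy has infinite Hausdorff dimension. The dimension is measured in the space of trajectories with an exponentially weighted uniform metric. The conclusion carries over to the phase space of the Caputo semi-dynamical system, and it excludes any exact reduction of such dynamics to a finite-dimensional Lipschitz ordinary differential equation with H\"older output. The main tool is a persistence theorem, by which a difference of two trajectories that has grown exponentially to a fixed size cannot afterwards shrink exponentially. We also prove that, for a Lipschitz right-hand side, the entropy is always finite, with an explicit bound in which the delay does not appear.
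\end{abstract}
\end{frontmatter}

\section{Introduction}

Caputo derivatives model relaxation with a power-law memory. When transmission delays are present as well, one is led to time fractional functional differential equations. We consider autonomous neutral equations of Hale type,
\begin{equation}\label{eq}
{}^{C}D^{\alpha}_{0^+}\big[y(t)-Ny(t-\tau)\big]=F(y_t),\qquad t>0.
\end{equation}
Here $\tau>0$, $N\in\R^{d\times d}$, $F$ maps $\cC:=C([-\tau,0];\R^d)$ to $\R^d$, and $y_t=y(t+\cdot)\in\cC$. The $i$th equation has order $\alpha_i\in(0,1)$. Two hypotheses will be used.
\begin{itemize}
\item[(H1)] The spectral radius of $N$ is less than one, and $F$ is Lipschitz on bounded sets.
\item[(H2)] $F$ is Fr\'echet differentiable, and $F'$ is H\"older continuous with exponent $\beta\in(0,1]$ on bounded sets.
\end{itemize}
The conditions on $F$ hold for $F(y_t)=f_1\big(y(t),y(t-\tau),\int_{t-\tau}^tf_2(y(s))ds\big)$ with $f_1,f_2$ of class $C^2$, and in particular for smooth Caputo systems without delay.

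Much of the long-term theory of \eqref{eq} rests on fractional Halanay inequalities \cite{Wang15,Wang19,Wang21}. Thinh, Tuan, Wang and Yang \cite{TTWY} proved a coupled inequality of this type and applied it in two regimes. In the contractive regime all solutions approach one another. In the dissipative regime they enter a fixed ball, and the inequality says nothing about the motion inside it. Simulations of the fractional Chua and Lorenz systems \cite{HLQ,GG} suggest that bounded motion can be chaotic.

For equations of order one, the step that follows dissipativity is classical. By the theorems of Mallet-Paret \cite{MP} and Ma\~n\'e \cite{Mane1}, the attractor of a smooth retarded equation, or of a neutral equation with a stable difference operator, has finite dimension, however complicated its dynamics may be. See \cite{HMO}, and \cite{HC} for recent estimates. It is natural to ask whether dissipative fractional equations also have finitely many asymptotic degrees of freedom.

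Let us recall what is known. Cong and Tuan \cite{CT} showed that a Caputo system does not in general define a dynamical system on $\R^d$. Following Miller and Sell \cite{MS}, Doan and Kloeden \cite{DK1} constructed a semigroup on $C([0,\infty);\R^d)$ instead. They described the attractor for scalar and certain triangular vector fields \cite{DK2}, and later obtained attractors for dissipative vector fields \cite{DK3}; see the survey \cite{Kl}. We are not aware of a theorem that decides whether these attractors have finite dimension. The classical proofs need exponential contraction in all but finitely many directions, and solutions of fractional equations do not decay exponentially \cite{CTT}. This explains why those proofs fail, but it gives no lower bound for the dimension.

The paper has two main results.
\begin{itemize}
\item Under (H1) and (H2), every compact invariant set of \eqref{eq} with positive topological entropy has infinite Hausdorff dimension in the trajectory metric \eqref{rho} (Theorem \ref{main}). The same holds in every phase space in which solutions depend on the state in the usual way, including that of \cite{DK1} (Corollary \ref{cor}). Thus an attractor of such an equation can be chaotic or finite-dimensional, but not both. No hyperbolicity is assumed.
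\item Under (H1) alone, the topological entropy of every compact invariant set is finite (Theorem \ref{entropy}). For equal orders $\alpha$ and a Lipschitz constant $L$, the bound is proportional to $L^{1/\alpha}$, and this exponent is optimal.
\end{itemize}

The first result is guided by the relation between entropy, Lyapunov exponents and dimension \cite{LY}: an invertible system of finite dimension can produce information only if it also contracts exponentially. We show in Theorem \ref{persist} that the fractional memory records the low frequencies of the past too accurately to allow this. Since the linearized equation has no spectral gap at the neutral growth rate, we pass from this fact to the dimension by a direct counting argument. It uses Lyapunov norms from Pesin theory and Ma\~n\'e's device of choosing radii according to return times \cite{Mane2}.

The following notation is used throughout. We write $\|\cdot\|$ for the maximum norm of vectors, for the supremum norm of $\cC$, and for operator norms. Put
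\[
\cD y(t):=y(t)-Ny(t-\tau),\qquad \Lambda:=\sum_{j\ge0}\|N^j\|,\qquad g(t):=\diag\Big(\frac{t^{\alpha_i-1}}{\Gamma(\alpha_i)}\Big),\qquad S_sy:=y(s+\cdot).
\]
A solution of \eqref{eq} is a continuous function on $[-\tau,\infty)$ with $\cD y(t)=\cD y(0)+\int_0^tg(t-r)F(y_r)dr$ for $t\ge0$. The space $C(\R;\R^d)$ carries the topology of locally uniform convergence. The symbols $E_\alpha$ and $E_{\alpha,\alpha}$ denote Mittag-Leffler functions \cite{Gor}, $\dim_H$ is the Hausdorff dimension, and $C$ is a constant that may change from line to line. Hypothesis (H1) is always in force.

\section{Persistence of differences between trajectories}

\subsection{Preliminary}

We first describe the equation satisfied by long-term limits of solutions. For a bounded continuous function $x:(-\infty,0]\to\R^d$, define $\cP x(0):=x(0)$ and
\[
(\cP x)_i(t):=\frac{\sin\pi\alpha_i}{\pi}\int_0^\infty\frac{t^{\alpha_i}\sigma^{-\alpha_i}}{t+\sigma}\,x_i(-\sigma)\,d\sigma,\qquad t>0.
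\]
Representations of Poisson type such as (iii) below are known, compare \cite{Bucur}. We include the short proof.

\begin{lemma}\label{poisson}
The following statements hold.
\begin{itemize}
\item[(i)] $\cP x$ is continuous on $[0,\infty)$ and bounded there by $\sup\|x\|$. It extends holomorphically to the sector $|\arg t|<3\pi/4$, where it is bounded by $3\sup\|x\|$.
\item[(ii)] If $\cP x=0$, then $x=0$.
\item[(iii)] Let $\phi$ be continuous, $x(t)=x(0)+\int_0^tg(t-r)\phi(r)dr$ for $t\ge0$, and $x(t)=x(0)$ for $t\le0$. Then, for $s,t\ge0$,
\begin{equation}\label{restart}
x(s+t)=\cP(S_sx)(t)+\int_0^tg(t-r)\phi(s+r)\,dr.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We work with one component, of order $\alpha$. The substitution $\sigma=tu$ shows that $\cP x(t)$ is the mean of $x(-tu)$ for the probability density $\pi^{-1}\sin(\pi\alpha)u^{-\alpha}(1+u)^{-1}$. In the sector we have $|t+\sigma|\ge(|t|+\sigma)/3$. This proves (i). Statement (ii) is the injectivity of the Stieltjes transform. For $a,t>0$, the substitution $u=\sigma(t+a)/(a(t+\sigma))$ gives
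\[
\frac{\sin\pi\alpha}{\pi}\int_0^a\frac{t^\alpha\sigma^{-\alpha}}{t+\sigma}(a-\sigma)^{\alpha-1}d\sigma=(t+a)^{\alpha-1}.
\]
By Fubini's theorem, $\cP(S_sx)(t)=x(0)+\int_0^sg(s+t-r)\phi(r)dr$, which is (iii).
\end{proof}

\begin{definition}
For a bounded function $y\in C(\R;\R^d)$, put $H_y:=\cP(\cD y)$. We call $y$ an \emph{entire solution} of \eqref{eq} if
\begin{equation}\label{entire}
\cD y(s+t)=H_{S_sy}(t)+\int_0^tg(t-r)F(y_{s+r})\,dr,\qquad s\in\R,\ t\ge0.
\end{equation}
A \emph{compact invariant set} is a nonempty compact set $X\subset C(\R;\R^d)$ of entire solutions with $S_sX=X$ for all $s\in\R$. We write $\htop(X)$ for the topological entropy of $S_1$ on $X$.
\end{definition}

Such a set is uniformly bounded. The function $H_y$ is the memory of the past, and it depends linearly on $y$. Comparing \eqref{entire} at the initial times $0$ and $s$, we get
\begin{equation}\label{semigroup}
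H_{S_sy}(t)=H_y(s+t)+\int_0^sg(s+t-r)F(y_r)\,dr,\qquad s,t\ge0.
\end{equation}
We measure the distance between trajectories by
\begin{equation}\label{rho}
\rho(y,z):=\sup_{t\ge-\tau}e^{-t/\tau}\|y(t)-z(t)\|.
\end{equation}

\begin{lemma}\label{basic}
The following statements hold.
\begin{itemize}
\item[(i)] If bounded continuous functions $x,\phi$ satisfy \eqref{restart} for all $s\in\R$ and $t\ge0$, then
\begin{equation}\label{holder}
|x_i(t)-x_i(s)|\le\frac{2(t-s)^{\alpha_i}}{\Gamma(1+\alpha_i)}\sup_{r\le t}\|\phi(r)\|,\qquad s\le t.
\end{equation}
\item[(ii)] For each $R>0$, the set of entire solutions with $\sup\|y\|\le R$ is compact.
\item[(iii)] If $y^k$ are uniformly bounded solutions of \eqref{eq} and $t_k\to\infty$, then a subsequence of $S_{t_k}y^k$ converges locally uniformly to an entire solution.
\item[(iv)] On a compact invariant set, $\rho$ is a metric that induces the given topology.
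\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $x(t)$ and $x(s)$ by \eqref{restart} with an initial time $s_0$, and let $s_0\to-\infty$. By Lemma \ref{poisson}(i) and Cauchy's estimate, the difference of the two memory terms tends to zero. With $g=0$ on the negative axis, $\int_{-\infty}^t|g_{ii}(t-r)-g_{ii}(s-r)|dr=2(t-s)^{\alpha_i}/\Gamma(1+\alpha_i)$, and \eqref{holder} follows.

(ii) A bounded function satisfies $y(t)=\sum_{j\ge0}N^j\cD y(t-j\tau)$. Hence the set is equicontinuous by (i). It is closed by dominated convergence.

(iii) The functions $\cD y^k$ are uniformly H\"older continuous on $[0,\infty)$, so a subsequence of their shifts converges locally uniformly. The identity $y^k(t)=\sum_{j<l}N^j\cD y^k(t-j\tau)+N^ly^k(t-l\tau)$, with $l$ large, gives the convergence of the shifts of $y^k$. We then pass to the limit in \eqref{restart}.

(iv) If $\rho(y,z)=0$, then $H_{y-z}=0$ by \eqref{entire}. Lemma \ref{poisson}(ii) gives $\cD y=\cD z$ on the negative axis, so $y=z$. A continuous metric on a compact space induces its topology.
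\end{proof}

It follows that the limits of the shifts of a bounded solution form a compact invariant set, its \emph{limit set}. Suppose that \eqref{eq} is dissipative, that is, solutions starting in any bounded subset of $\cC$ are uniformly bounded and lie in a fixed ball after a common time. Then the closure of all limits in (iii) is also a compact invariant set. This is the \emph{global attractor} in the sense of trajectories, compare \cite{CV}. All results below apply to both sets.

We shall use the two constants theorem \cite{Ran} in the following form. Let $w$ be holomorphic with $|w|\le C$ in a plane domain, and let its upper limits on a boundary arc be at most $Ce^{-a}$. Then $|w(\zeta)|\le Ce^{-a\omega(\zeta)}$, where $\omega$ is the harmonic measure of that arc.

\subsection{The persistence theorem}

Replacing $y(t)$ by $y(\tau t)$ multiplies $F_i$ by $\tau^{\alpha_i}$ and preserves $\rho$. We therefore take $\tau=1$ in this subsection. Fix a compact invariant set $X$ and put $T:=S_1$. For $0<\gamma\le1$, define
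\[
\rho_\gamma(y,z):=\max\Big\{\|y_0-z_0\|,\ \sup_{t\ge0}e^{-\gamma t}\|H_{y-z}(t)\|\Big\}.
\]

\begin{lemma}\label{spread}
There is $C>0$ such that, for $y,z\in X$ and $m>0$ with $\rho(y,z)\le e^{-2m}$,
\begin{equation}\label{spread1}
\|H_{y-z}(t)\|\le C\exp\Big(-\frac m\pi\min\big\{1,(m/t)^{2/3}\big\}\Big),\qquad t>0.
\end{equation}
Moreover, for all $y,z\in X$,
\begin{equation}\label{spread2}
\rho_\gamma(y,z)\le C\rho(y,z)^{\gamma^{2/5}/(2\pi)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|y-z\|\le e^{-m}$ on $[-1,m]$. Hence \eqref{entire} gives $\|H_{y-z}\|\le C(1+m)e^{-m}\le Ce^{-m/2}$ on $[0,m]$. The map $t\mapsto((t/m)^{4/3}-1)^{1/2}$ sends the sector $|\arg t|<3\pi/4$, slit along $[0,m]$, onto the right half-plane. The two sides of the slit correspond to the segment $[-\mathrm i,\mathrm i]$. The harmonic measure of the slit at a real point $t>m$ is therefore
\[
\frac2\pi\arcsin\big((m/t)^{2/3}\big)\ge\frac2\pi(m/t)^{2/3}.
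\]
Lemma \ref{poisson}(i) and the two constants theorem yield \eqref{spread1}.

For $t\le m\gamma^{-3/5}$, the right-hand side of \eqref{spread1} is at most $Ce^{-\gamma^{2/5}m/\pi}$. For larger $t$ we have $e^{-\gamma t}\le e^{-\gamma^{2/5}m}$. This proves \eqref{spread2} when $\rho(y,z)<1$. The other case follows from the boundedness of $X$.
\end{proof}

It will matter that the exponent in \eqref{spread2} is much larger than $\gamma$ when $\gamma$ is small. If $\rho_\gamma(y,z)=0$, then \eqref{entire} and the weakly singular Gronwall inequality give $\rho(y,z)=0$. Thus $\rho_\gamma$ is another metric inducing the topology of $X$.

\begin{theorem}\label{persist}
Assume (H1) and $\tau=1$, and let $X$ be a compact invariant set. Let $0<\gamma\le1$, $\lambda>7\gamma$, $\eta>0$ and $\delta>0$. Then there is $M\ge1$ with the following property. If $y,z\in X$ and the integers $m\ge M$ and $0\le k\le m$ satisfy
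\begin{align}
\rho_\gamma(T^{-j}y,T^{-j}z)&\le2e^{-\lambda j},\qquad j=0,\dots,m,\label{onset}\\
\rho(T^ky,T^kz)&\le e^{-\eta m},\label{merge}
\end{align}
then $\rho_\gamma(y,z)<\delta$.
\end{theorem}

\begin{proof}
Put $\phi(s):=F(y_s)-F(z_s)$. The constants below do not depend on $y,z,m,k$.

\textbf{Step 1: the low frequencies of $\phi$ are small.} We show that, for some $\kappa>0$, conditions \eqref{onset} and \eqref{merge} imply
\begin{equation}\label{lowfreq}
\Big\|\int_{-m}^ke^{-\mathrm i\xi s}\phi(s)\,ds\Big\|\le Ce^{-\kappa m},\qquad -\kappa\le\xi\le\kappa.
\end{equation}
Let $\ell:=m+k\in[m,2m]$. By \eqref{semigroup},
\[
\int_0^\ell g(t-s)\phi(s-m)\,ds=H_{T^k(y-z)}(t-\ell)-H_{T^{-m}(y-z)}(t),\qquad t\ge\ell.
\]
Let $2\ell\le t\le3\ell$, so that $t\le6m$. By \eqref{onset}, the last term has norm at most $2e^{6\gamma m-\lambda m}\le2e^{-\gamma m}$. To the preceding term we apply \eqref{spread1} with $\eta m/2$ in place of $m$. Hence the integral has norm at most $Ce^{-c_1m}$ for some $c_1>0$.

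Fix a component $i$ and define
\[
W(\zeta):=\int_0^1(1-\zeta u)^{\alpha_i-1}\phi_i(\ell u-m)\,du,\qquad|\zeta|<1.
\]
This function is holomorphic, and it is bounded because $|1-\zeta u|\ge1-u$. Taking $t=\ell/\zeta$ above, we get $|W|\le Ce^{-c_1m}$ on $[1/3,1/2]$. The two constants theorem in the slit disc gives $|W(\zeta)|\le Ce^{-c_2m}$ for $|\zeta|\le1/2$, with $c_2>0$.

The $j$th Taylor coefficient of $W$ is $w_j\int_0^1u^j\phi_i(\ell u-m)du$, where $w_0=1$ and
\begin{equation}\label{coef}
w_j=\frac{(1-\alpha_i)(2-\alpha_i)\cdots(j-\alpha_i)}{j!}\ge\frac{1-\alpha_i}{j}\ge\frac{1-\alpha_i}{2^j},\qquad j\ge1.
\end{equation}
By Cauchy's estimate, $|\int_0^1u^j\phi_i(\ell u-m)du|\le C4^je^{-c_2m}$ for all $j\ge0$. Expanding the exponential in its power series, we obtain
\[
\Big|\int_{-m}^ke^{-\mathrm i\xi s}\phi_i(s)\,ds\Big|\le C\ell e^{4|\xi|\ell-c_2m}\le Cm\,e^{(8|\xi|-c_2)m}.
\]
This proves \eqref{lowfreq} with $\kappa=c_2/10$.

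\textbf{Step 2: passage to a limit.} Suppose that the theorem is false. Then there are $y^\nu,z^\nu,m_\nu,k_\nu$ satisfying \eqref{onset} and \eqref{merge}, with $m_\nu\to\infty$ and $\rho_\gamma(y^\nu,z^\nu)\ge\delta$. We may assume that $y^\nu\to y$ and $z^\nu\to z$ in $X$. Then $y\ne z$, and \eqref{onset} holds for all $j\ge0$. Consequently,
\begin{equation}\label{backward}
\|y(s)-z(s)\|+\|\phi(s)\|\le Ce^{\lambda s},\qquad s\le0.
\end{equation}
If $k_\nu=k$ along a subsequence, then $\rho(T^ky,T^kz)=0$, contrary to Lemma \ref{basic}(iv). Hence $k_\nu\to\infty$. The functions $\mathbf 1_{[-m_\nu,k_\nu]}\phi^\nu$ converge boundedly and pointwise to $\phi$, and so as tempered distributions. By \eqref{lowfreq}, the Fourier transform of $\phi$ vanishes on $(-\kappa,\kappa)$.

\textbf{Step 3: uniqueness.} Choose a nonzero Schwartz function $\psi$ whose Fourier transform is supported in $(-\kappa/2,\kappa/2)$. By \eqref{backward}, the function
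\[
\Phi(\xi):=\int_\R e^{-\mathrm i\xi s}\psi(s)\phi(s)\,ds
\]
is continuous for $-\lambda<\operatorname{Im}\xi\le0$ and holomorphic in the interior of this strip. It vanishes on $(-\kappa/2,\kappa/2)$, so $\Phi=0$ by the reflection principle. Since $\psi$ is real analytic, $\phi=0$.

Now \eqref{entire} and Lemma \ref{poisson}(i) give $\|\cD(y-z)(t)\|\le\sup_{r\le s}\|\cD(y-z)(r)\|$ for all $s\le t$. Letting $s\to-\infty$ and using \eqref{backward}, we find $\cD y=\cD z$. Thus $y=z$, a contradiction.
\end{proof}

\begin{remark}
The lower bound \eqref{coef} is lost when $\alpha_i=1$. The memory then records only the integral of $\phi_i$, whereas for $\alpha_i<1$ it records all moments. Step 3 is an elementary case of the uniqueness theorems of Levinson and Beurling for functions with a spectral gap \cite{Koosis}.
\end{remark}

\section{Finite entropy of fractional neutral FDEs}

This part shows that the infinite memory cannot make the entropy infinite. The proof counts quantized samples, as in state estimation for ordinary differential equations \cite{LM}. The memory and the delay are absorbed into a supremum over the past, in the manner of a Halanay inequality. The delay $\tau>0$ is arbitrary in this section.

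\begin{theorem}\label{entropy}
Assume (H1). Let $X$ be a compact invariant set, and let $L>0$ be a Lipschitz constant of $F$ on $\{y_0:y\in X\}$. Then
\[
\htop(X)\le d\log7\cdot\max_{1\le i\le d}\Big(\frac{4L\Lambda}{\Gamma(1+\alpha_i)}\Big)^{1/\alpha_i}.
\]
\end{theorem}

\begin{proof}
Let $1/\theta$ be the maximum on the right. For $y,z\in X$, put $x:=\cD(y-z)$ and $Q:=\sup_{t\le\theta}\|x(t)\|$. For $t\le\theta$ we have $\|y(t)-z(t)\|\le\Lambda Q$, and hence $\|F(y_t)-F(z_t)\|\le L\Lambda Q$. If $j\le0$ and $j\theta\le t\le(j+1)\theta$, then \eqref{holder} gives $\|x(t)\|\le\|x(j\theta)\|+Q/2$. Therefore
\begin{equation}\label{predict}
\sup_{t\le\theta}\|x(t)\|\le2\sup_{j\le0}\|x(j\theta)\|.
\end{equation}
Fix $\varepsilon>0$. There is an integer $m$ such that, for all $y,z\in X$,
\begin{equation}\label{finitepast}
\max_{-m\le j\le0}\|x(j\theta)\|\le\varepsilon\quad\Longrightarrow\quad\|x(\theta)\|<3\varepsilon\ \text{ and }\ \max_{[0,\theta]}\|y-z\|<3\Lambda\varepsilon.
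\end{equation}
Otherwise a limit of counterexamples in the compact set $X\times X$ would contradict \eqref{predict}.

Partition $\R^d$ into cubes of side $\varepsilon$. Assign to $y\in X$ the sequence of cubes containing $\cD y(j\theta)$ for $-m\le j\le n$. The first $m+1$ cubes have finitely many choices. By \eqref{finitepast}, each further cube has at most $7^d$ choices once its predecessors are known. Two trajectories with the same sequence differ by less than $3\Lambda\varepsilon$ on $[0,n\theta]$.

Thus $X$ is covered by $C(\varepsilon)7^{dn}$ sets of diameter at most $3\Lambda\varepsilon$ in the uniform norm on $[0,n\theta]$. Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\htop(X)\le d\log7/\theta$.
\end{proof}

The next example shows that positive entropy occurs at every order, and that the exponent in Theorem \ref{entropy} cannot be changed.

\begin{example}\label{ex1}
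Let all orders equal $\alpha\in(0,1)$, and let $y=(c,u)\in\mathbb C\times\R$ solve
\[
{}^{C}D^\alpha_{0^+}c=(2\pi\mathrm i)^\alpha c,\qquad
{}^{C}D^\alpha_{0^+}u=-u+\nu\,a(c(t))\bigg[\Big(\int_{t-1}^tb(c(s))u(s)\,ds\Big)^2-1\bigg].
\]
Here $a,b\ge0$ are smooth. On $[0,1]$, the functions $\tilde b(t):=b(e^{2\pi\mathrm it})$ and $\tilde a(t):=a(e^{2\pi\mathrm it})$ are assumed to be nonzero and supported in $(0,1/2)$ and $(1/2,1)$, respectively. Hypotheses (H1) and (H2) hold.

The function $c(t)=e^{2\pi\mathrm it}$ is an entire solution of the first equation, since it is the limit of the integer shifts of $\alpha E_\alpha((2\pi\mathrm it)^\alpha)$. The kernel $k(t):=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$ is positive, strictly decreasing and integrable \cite{Gor}. For a bounded continuous forcing $q$, the function $u(t)=\int_{-\infty}^tk(t-s)q(s)ds$ satisfies \eqref{restart} on the whole line with $\phi=-u+q$. This follows by moving the initial time to $-\infty$.

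For $t\in[j+1/2,j+1]$, the integral in the second equation equals $v_j:=\int_j^{j+1/2}\tilde b(s)u(s)ds$. We therefore obtain an entire solution from each bounded solution of
\[
v_{j+1}=\nu\sum_{m\ge0}k_m(v_{j-m}^2-1),\qquad k_m:=\int_0^{1/2}\!\int_{1/2}^1\tilde b(t)k(1+m+t-s)\tilde a(s)\,ds\,dt.
\]
The sequence $k_m$ is positive, strictly decreasing and summable. The identity
\[
(1-\zeta)\sum_{m\ge0}k_m\zeta^m=\sum_{m\ge1}(k_{m-1}-k_m)(1-\zeta^m)
\]
shows that $\sum k_m\zeta^m\ne0$ for $|\zeta|\le1$. By Wiener's lemma, $(k_m)$ has a summable convolution inverse $(k_m')$.

For any signs $\sigma_j=\pm1$, $j\in\Z$, consider
\[
v_j=\sigma_j\Big(1+\nu^{-1}\sum_{m\ge0}k_m'v_{j+1-m}\Big)^{1/2}.
\]
For large $\nu$, the right-hand side is a contraction of $\{\sup_j|v_j|\le2\}$, and its fixed point satisfies $|v_j|\ge1/2$. By Lemma \ref{basic}(ii), the closure of the shifts of the resulting entire solutions is a compact invariant set. Its entropy is at least $\log2$, because every sequence of signs occurs.

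Finally, replacing $y(t)$ by $y(rt)$ multiplies $L$ by $r^\alpha$ and the entropy by $r$. Hence $L^{1/\alpha}$ is the correct power in a bound that does not involve the delay.
\end{example}

\section{Infinite dimension of chaotic invariant sets}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let $\alpha_1,\dots,\alpha_d\in(0,1)$, assume (H1) and (H2), and let $X$ be a compact invariant set of \eqref{eq} with the metric $\rho$.
\begin{itemize}
\item[(i)] Let $\mu$ be an ergodic $S_\tau$-invariant Borel probability measure on $X$ with positive entropy. Then $\dim_HE=\infty$ for every Borel set $E\subset X$ with $\mu(E)>0$.
\item[(ii)] If $\htop(X)>0$, then $\dim_HX=\infty$.
\end{itemize}
\end{theorem}

Three lemmas precede the proof. As before, we take $\tau=1$ and $T=S_1$. For $0<\gamma\le1$, let $\cB_\gamma$ be the space of pairs $(\varphi,H)\in\cC\times C([0,\infty);\R^d)$ such that $H(0)=\varphi(0)-N\varphi(-1)$ and $e^{-\gamma t}H(t)\to0$. It is a separable Banach space with the norm
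\[
\|(\varphi,H)\|:=\max\Big\{\|\varphi\|,\ \sup_{t\ge0}e^{-\gamma t}\|H(t)\|\Big\}.
\]
For $y\in X$, put $Jy:=(y_0,H_y)$, so that $\rho_\gamma(y,z)=\|Jy-Jz\|$.

Given $y\in X$ and $(\varphi,H)\in\cB_\gamma$, let $v\in C([-1,1];\R^d)$ be the solution of the linear Volterra equation
\begin{equation}\label{linear}
v_0=\varphi,\qquad\cD v(t)=H(t)+\int_0^tg(t-s)F'(y_s)v_s\,ds,\quad0\le t\le1.
\end{equation}
Define the operator $A(y)$ on $\cB_\gamma$ by
\[
A(y)(\varphi,H):=\Big(v_1,\ H(1+\cdot)+\int_0^1g(1+\cdot-s)F'(y_s)v_s\,ds\Big),
\]
and put $A^j(y):=A(T^{j-1}y)\cdots A(y)$.

\begin{lemma}\label{lin}
Assume (H1) and (H2). The operator $A(y)$ is bounded and depends continuously on $y\in X$ in norm. Each $A^j(y)$ is the sum of a compact operator and an operator of norm at most $Ce^{\gamma j}$. There are $L_1\ge1$ and $C_1>0$ such that $T$ is $L_1$-Lipschitz for $\rho_\gamma$ and, for $y,z,z'\in X$,
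\begin{equation}\label{remainder}
\|JTz-JTz'-A(y)(Jz-Jz')\|\le C_1\max\{\rho_\gamma(y,z),\rho_\gamma(y,z')\}^\beta\rho_\gamma(z,z').
\end{equation}
\end{lemma}

\begin{proof}
Add a continuous term $q(s)$ to $F'(y_s)v_s$ in \eqref{linear}. The weakly singular Gronwall inequality, applied to $\sup_{[-1,t]}\|v\|$, gives
\begin{equation}\label{gronwall}
\sup_{[-1,1]}\|v\|\le C\Big(\|(\varphi,H)\|+\sup_{[0,1]}\|q\|\Big).
\end{equation}
This proves that $A$ is bounded and, with (H2), that it is continuous. In the same way, \eqref{entire} gives $\sup_{[-1,1]}\|z-z'\|\le C\rho_\gamma(z,z')$. By \eqref{semigroup}, $T$ is Lipschitz.

The difference $z-z'$ solves \eqref{linear} with data $Jz-Jz'$ and the added term
\[
q(s)=F(z_s)-F(z'_s)-F'(y_s)(z_s-z'_s).
\]
By (H2), $\sup_{[0,1]}\|q\|$ is at most a constant times the right-hand side of \eqref{remainder}. Now \eqref{gronwall}, applied with zero data, and \eqref{semigroup} give \eqref{remainder}.

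Let $A_0(\varphi,H):=(N\varphi+H(1+\cdot)|_{[-1,0]},\,H(1+\cdot))$, which is the operator obtained for $F'=0$. Both components of $(A(y)-A_0)(\varphi,H)$ are translated restrictions of
\[
t\mapsto\int_0^{\min\{t,1\}}g(t-s)F'(y_s)v_s\,ds.
\]
For data in the unit ball, these functions are uniformly bounded and uniformly H\"older continuous on $[0,\infty)$. Since $\gamma>0$, the operator $A(y)-A_0$ is compact, and so is $A^j(y)-A_0^j$. Finally, the components of $A_0^j(\varphi,H)$ are $N^j\varphi+\sum_{l<j}N^lH(j-l+\cdot)$ and $H(j+\cdot)$. Hence $\|A_0^j\|\le\Lambda e^{\gamma j}$.
\end{proof}

We use the multiplicative ergodic theorem in Banach spaces \cite{Th,LL}, in the version of \cite{GTQ} that does not require injectivity. It is stated here as a tempered dichotomy, see also \cite{BD}.

\begin{lemma}\label{met}
Let $T$ be a homeomorphism of a compact metric space $X$, and let $\mu$ be an ergodic invariant probability measure. Let $A$ be a norm continuous family of bounded operators on a separable Banach space, and suppose that each $A^j(y)$ is the sum of a compact operator and one of norm at most $Ce^{\gamma j}$. Then, for every $\lambda>\gamma$ outside a countable set, there exist $\sigma>0$, an integer $p\ge0$, an invariant set $X_0$ of full measure, projections $\Pi(y)$ of rank $p$, and a measurable function $K:X_0\to[1,\infty)$ with the following properties for $y\in X_0$.
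\begin{itemize}
\item[(i)] $\Pi(Ty)A(y)=A(y)\Pi(y)$, and $A(y)$ maps the range of $\Pi(y)$ bijectively onto the range of $\Pi(Ty)$.
\item[(ii)] With $A^{-j}$ denoting the backward iterates on these ranges,
\[
\|A^j(y)(I-\Pi(y))\|\le K(y)e^{(\lambda-\sigma)j},\qquad\|A^{-j}(y)\Pi(y)\|\le K(y)e^{-(\lambda+\sigma)j},\qquad j\ge0.
\]
\item[(iii)] $K(Ty)\le eK(y)$.
\end{itemize}
\end{lemma}

The excluded values of $\lambda$ are the Lyapunov exponents above $\gamma$. If there are none, one takes $\Pi=0$ and uses Kingman's theorem. Property (iii) is obtained in the usual way. The least constant $K_1\ge1$ in (ii) satisfies $K_1(y)\le CK_1(Ty)$ by (i). Birkhoff's theorem and recurrence then give $j^{-1}\log K_1(T^jy)\to0$ almost everywhere, and one puts $K(y):=\sup_{j\ge0}e^{-j}K_1(T^jy)$.

We apply Lemma \ref{met} to the operators of Lemma \ref{lin}. For $y\in X_0$ and $w\in\cB_\gamma$, define the Lyapunov seminorms
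\[
|w|^+_y:=\sup_{j\ge0}e^{(\lambda+\sigma)j}\|A^{-j}(y)\Pi(y)w\|,\qquad
|w|^-_y:=\sup_{j\ge0}e^{-(\lambda-\sigma)j}\|A^j(y)(I-\Pi(y))w\|,
\]
and put $|w|_y:=\max\{|w|_y^+,|w|_y^-\}$. The kernel of $|\cdot|_y^+$ has codimension $p$, and
\begin{equation}\label{lyap}
\tfrac12\|w\|\le|w|_y\le K(y)\|w\|,\qquad|A(y)w|^+_{Ty}\ge e^{\lambda+\sigma}|w|^+_y,\qquad|A(y)w|^-_{Ty}\le e^{\lambda-\sigma}|w|^-_y.
\end{equation}

\begin{lemma}\label{cone}
There is $c_0\in(0,1]$ with the following property. Let $y\in X_0$, $z,z'\in X$ and $j\ge1$. Suppose that $T^iz$ and $T^iz'$ lie within $\rho_\gamma$-distance $c_0K(T^iy)^{-1/\beta}$ of $T^iy$ for $0\le i<j$. Then $u_i:=JT^iz-JT^iz'$ satisfies
\begin{equation}\label{maxprinciple}
|u_i|_{T^iy}\le\max\big\{e^{\lambda i}|u_0|_y,\ e^{-\lambda(j-i)}|u_j|^+_{T^jy}\big\},\qquad0\le i\le j.
\end{equation}
\end{lemma}

\begin{proof}
Put $a_i:=|u_i|^+_{T^iy}$, $b_i:=|u_i|^-_{T^iy}$ and $\vartheta:=e^\lambda-e^{\lambda-\sigma}\le e^{\lambda+\sigma}-e^\lambda$. Choose $c_0$ so that $2eC_1c_0^\beta\le\vartheta$. By \eqref{remainder}, \eqref{lyap} and Lemma \ref{met}(iii), for $i<j$,
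\[
a_{i+1}\ge e^{\lambda+\sigma}a_i-\vartheta\max\{a_i,b_i\},\qquad b_{i+1}\le e^{\lambda-\sigma}b_i+\vartheta\max\{a_i,b_i\}.
\]
If $a_i\ge b_i$, then $a_{i+1}\ge e^\lambda a_i\ge b_{i+1}$. This persists up to the index $j$, so $|u_i|_{T^iy}=a_i\le e^{-\lambda(j-i)}a_j$.

If $a_i<b_i$, then by the same persistence $a_l<b_l$ for all $l\le i$. Hence $b_{l+1}\le e^\lambda b_l$ for $l<i$, and $|u_i|_{T^iy}=b_i\le e^{\lambda i}b_0$.
\end{proof}

We also recall the Brin--Katok formula \cite{BK}. Put
\[
B_n(y,c):=\{z\in X:\rho_\gamma(T^jy,T^jz)\le c\text{ for }0\le j\le n\}.
\]
If $\mu$ is ergodic with entropy $h\in(0,\infty)$, then for almost every $y$,
\[
\lim_{c\to0}\liminf_{n\to\infty}-\frac1n\log\mu(B_n(y,c))=h.
\]

\begin{proof}[Proof of Theorem \ref{main}]
Statement (ii) follows from (i) and the variational principle \cite{Wal}. To prove (i), let $h>0$ be the entropy of $\mu$. It is finite by Theorem \ref{entropy}. Suppose that $\mu(E)>0$ and $\dim_HE<b<\infty$. We shall cover a set of relatively large measure by too few of the sets $B_n(y,c)$.

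Since $\rho(Ty,Tz)\le e\rho(y,z)$, we may replace $E$ by $\bigcup_{j\ge0}T^jE$ without increasing its dimension. By ergodicity, we then have $\mu(E)=1$. Fix $\eta>0$ with $2b\eta<h/4$. The $b$-dimensional Hausdorff measure of $E$ is zero. Hence, for each $m_0$, there is a countable cover of $E$ by closed sets $U$, with integers $m(U)\ge m_0$, such that
\begin{equation}\label{cover}
\diam_\rho U\le e^{-\eta m(U)},\qquad\sum_Ue^{-b\eta m(U)}\le1.
\end{equation}

\textbf{Step 1: choice of the constants.} Choose $\gamma\in(0,1]$ with $\gamma^{3/5}\le\eta/(18\pi)$. By \eqref{spread2},
\begin{equation}\label{start}
\rho(y,z)\le e^{-\eta n}\quad\Longrightarrow\quad\rho_\gamma(y,z)\le Ce^{-9\gamma n}.
\end{equation}
Fix $\lambda\in(7\gamma,8\gamma)$ to which Lemma \ref{met} applies. This determines $p$, $K$ and $c_0$. Put $L_2:=e^{1/\beta}L_1$. By the Brin--Katok formula, there is $c\in(0,c_0]$ such that
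\begin{equation}\label{bowen}
\mu(B_n(y,c))\le e^{-hn/2}
\end{equation}
for all large $n$, for every $y$ in a set of measure greater than $1/2$.

Let $\chi(u):=-u\log u-(1-u)\log(1-u)$, and choose $\varepsilon\in(0,1/6)$ with
\begin{equation}\label{eps}
3\varepsilon\log L_2<\gamma,\qquad\chi(3\varepsilon)+6p\varepsilon\log(3L_2)<h/4.
\end{equation}
Choose $K_0\ge1$ with $\mu\{K\le K_0\}>1-\varepsilon$, and put
\[
r_0:=cK_0^{-1/\beta},\qquad\delta:=\frac{r_0}{K_0L_2}.
\]
Let $M$ be given by Theorem \ref{persist} for $\gamma,\lambda,\eta,\delta$. From a cover \eqref{cover} with $m_0=M$, select a finite family $\mathcal U$ whose union has measure greater than $1-\varepsilon$. Let $M':=\max_{U\in\mathcal U}m(U)$. The set
\[
G:=\{y\in X_0:K(y)\le K_0\}\cap\bigcup_{U\in\mathcal U}U
\]
has measure greater than $1-2\varepsilon$. We call a time $j$ \emph{good} for $y$ if $T^jy\in G$, and \emph{bad} otherwise.

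By Birkhoff's theorem, there are $n_0$ and a set $\Omega\subset G$ of positive measure with the following property. For $y\in\Omega$ and $n\ge n_0$, estimate \eqref{bowen} holds and at most $3\varepsilon n$ of the times $1,\dots,n$ are bad.

Every cover \eqref{cover} contains a set $U$ with $\mu(U\cap\Omega)\ge\mu(\Omega)e^{-b\eta m(U)}$. Thus there are arbitrarily large $n$, and closed sets $U_*$, such that
\begin{equation}\label{mass}
\diam_\rho U_*\le e^{-\eta n},\qquad\mu(U_*\cap\Omega)\ge\mu(\Omega)e^{-b\eta n}.
\end{equation}
From now on, $\diam$ refers to $\rho_\gamma$. By \eqref{start}, the number $\epsilon_n:=K_0e^{\lambda n}\diam U_*$ is at most $CK_0e^{-\gamma n}$. In view of \eqref{eps}, we may take $n\ge n_0$ so large that
\begin{equation}\label{negligible}
\epsilon_n\le e^{-\lambda M'},\qquad2L_1^{M'}\epsilon_n\le r_0L_2^{-3\varepsilon n-1}.
\end{equation}

\textbf{Step 2: coding of the trajectories.} We assign a code to each $y\in U_*\cap\Omega$. Its first part is the set of bad times in $\{1,\dots,n\}$, for which there are at most $e^{\chi(3\varepsilon)n}$ possibilities.

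The second part is a sequence in $\mathcal U$, constructed from right to left. Let $k$ be the largest good time in $[0,n]$ that is not yet covered. Record a set $U\in\mathcal U$ containing $T^ky$, and declare the times in $(k-m(U),k]$ covered. Repeat this until all good times in $[0,n]$ are covered. The intervals are disjoint and lie in $(-M',n]$, and their positions are determined by the code.

The recorded sequence $U_1,\dots,U_l$ satisfies $l\le n+1$ and $\sum_im(U_i)\le n+M'$. For a given $l$, the number of such sequences is at most
\[
e^{b\eta(n+M')}\Big(\sum_{U\in\mathcal U}e^{-b\eta m(U)}\Big)^l\le e^{b\eta(n+M')}.
\]
Hence the number of codes is at most
\begin{equation}\label{codes}
(n+1)e^{\chi(3\varepsilon)n+b\eta(n+M')}.
\end{equation}

Let $Z$ be the set of points with a given code. For each good time $j\in[0,n]$, there are integers $m$ and $k$ such that
\begin{equation}\label{checkpoint}
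M\le m\le M',\qquad0\le k\le m,\qquad\diam_\rho T^{j+k}Z\le e^{-\eta m}.
\end{equation}

\textbf{Step 3: splitting of $Z$.} Let $0=j_0<\dots<j_q$ be the good times in $[0,n]$. Put $j_{q+1}:=n+1$ and $\ell_l:=j_{l+1}-j_l$. The bound on the number of bad times gives
\begin{equation}\label{gaps}
\ell_l\le3\varepsilon n+1,\qquad\sum_{\ell_l\ge2}\ell_l\le6\varepsilon n.
\end{equation}
Call a set $Y\subset Z$ \emph{$l$-small} if $\diam T^{j_a}Y\le r_0L_2^{-\ell_a}$ for all $a<l$. In particular, $Z$ is $0$-small.

Let $Y$ be $l$-small with $l\ge1$, let $y\in Y$, and let $j_a\le i\le j_{a+1}$ with $a<l$. The Lipschitz bound for $T$ gives $\diam T^iY\le r_0e^{-(i-j_a)/\beta}$, while $K(T^iy)\le K_0e^{i-j_a}$. Consequently,
\begin{equation}\label{chart}
\diam T^iY\le cK(T^iy)^{-1/\beta},\qquad y\in Y,\quad0\le i\le j_l.
\end{equation}

We claim that, for $l\le q$, an $l$-small set $Y$ is itself $(l+1)$-small if $\ell_l=1$, and is a union of at most $(3L_2)^{p\ell_l}$ sets that are $(l+1)$-small if $\ell_l\ge2$. Write $j=j_l$ and $\ell=\ell_l$.

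\textbf{Case 1:} $j<M'$. By \eqref{negligible} and \eqref{gaps}, $\diam T^jY\le L_1^{M'}\epsilon_n\le r_0L_2^{-\ell}$. Thus $Y$ is $(l+1)$-small.

\textbf{Case 2:} $j\ge M'$. Then $l\ge1$. Fix $y\in Y$, and for $z,z'\in Y$ put $u_i:=JT^iz-JT^iz'$. By \eqref{chart}, Lemma \ref{cone} applies. Together with \eqref{lyap}, it gives
\begin{equation}\label{twoterm}
\|u_i\|\le2\max\big\{\epsilon_n,\ e^{-\lambda(j-i)}|u_j|^+_{T^jy}\big\},\qquad0\le i\le j.
\end{equation}
Since $c\le1$ and $\beta\le1$, \eqref{chart} also gives $|u_j|^+_{T^jy}\le1$. By \eqref{negligible}, we obtain $\|u_{j-i}\|\le2e^{-\lambda i}$ for $0\le i\le M'$. This and \eqref{checkpoint} are the hypotheses of Theorem \ref{persist} for the pair $T^jz,T^jz'$. Therefore
\[
\diam T^jY\le\delta.
\]
If $\ell=1$, the claim follows from $\delta\le r_0/L_2$.

Let $\ell\ge2$. Since $j$ is good, the diameter of $JT^jY$ for the seminorm $|\cdot|^+_{T^jy}$ is at most $K_0\delta\le r_0$. This seminorm is a norm on a quotient space of dimension $p$. By comparison of volumes, we can split $Y$ into at most $(1+8L_2^\ell)^p\le(3L_2)^{p\ell}$ parts on which $|u_j|^+_{T^jy}\le r_0L_2^{-\ell}/2$ for all pairs. By \eqref{twoterm} with $i=j$ and by \eqref{negligible}, we have $\|u_j\|\le r_0L_2^{-\ell}$ on each part. This proves the claim.

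\textbf{Step 4: conclusion.} By the claim and \eqref{gaps}, $Z$ is a union of at most $(3L_2)^{6p\varepsilon n}$ sets that are $(q+1)$-small. By \eqref{chart}, each of them lies in some $B_n(y,c)$ with $y\in\Omega$. Combining \eqref{bowen}, \eqref{mass} and \eqref{codes}, we get
\[
\mu(\Omega)e^{-b\eta n}\le(n+1)e^{\chi(3\varepsilon)n+b\eta(n+M')}(3L_2)^{6p\varepsilon n}e^{-hn/2}
\]
for arbitrarily large $n$. It follows that
\[
\frac h2\le2b\eta+\chi(3\varepsilon)+6p\varepsilon\log(3L_2)<\frac h2,
\]
a contradiction.
\end{proof}

The conclusion does not depend on the particular choice of $\rho$.

\begin{corollary}\label{cor}
Assume (H1) and (H2), and let $X$ be a compact invariant set with $\htop(X)>0$. Let $\mathcal Z$ be a metric space, and assign to each $\zeta\in\mathcal Z$ a function $y^\zeta:[0,\infty)\to\R^d$. Suppose that, for some $C\ge1$ and $\theta>0$,
\begin{equation}\label{model}
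\|y^\zeta(t)-y^{\zeta'}(t)\|\le Ce^{Ct}\operatorname{dist}(\zeta,\zeta')^\theta,\qquad t\ge0.
\end{equation}
If the restriction of every $y\in X$ to $[0,\infty)$ is of the form $y^\zeta$, then $\dim_H\mathcal Z=\infty$.

In particular, the trajectories of $X$ cannot all be obtained by applying a H\"older map to solutions of one Lipschitz ordinary differential equation in a finite-dimensional space.
\end{corollary}

\begin{proof}
Let $\mathcal Z_0$ be the set of those $\zeta$ for which $y^\zeta$ is the restriction of some $y\in X$. This $y$ is unique by Lemma \ref{basic}(iv), and $\zeta\mapsto S_\tau y$ maps $\mathcal Z_0$ onto $X$. Since $X$ is uniformly bounded, \eqref{model} gives
\[
\|y^\zeta(t)-y^{\zeta'}(t)\|\le C'e^{aCt}\operatorname{dist}(\zeta,\zeta')^{a\theta},\qquad\zeta,\zeta'\in\mathcal Z_0,
\]
for every $a\in(0,1]$. Taking $aC\le1/\tau$, we see that the map is H\"older continuous for $\rho$. Such maps preserve finiteness of the Hausdorff dimension, so Theorem \ref{main} applies. For the last statement, take for $\mathcal Z$ the space of initial values and use Gronwall's inequality.
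\end{proof}

\begin{remark}
Let $N=0$ and $F(\varphi)=f(\varphi(0))$, and let all orders be equal. Then \eqref{semigroup} is the formula that defines the Caputo semigroup of Doan and Kloeden \cite{DK1}, and $\mathcal Z=\{H_y:y\in X\}$ is a compact invariant set of that semigroup. By Lemma \ref{poisson}(iii), the limit set associated with any bounded Caputo solution has this form. For their metric
\[
\sum_{j\ge1}2^{-j}\frac{\sup_{[0,j]}\|H-\tilde H\|}{1+\sup_{[0,j]}\|H-\tilde H\|},
\]
estimate \eqref{model} follows from \eqref{entire} and the weakly singular Gronwall inequality. Hence, under (H2), positive entropy implies infinite Hausdorff dimension in their phase space as well.
\end{remark}

The last example shows that the theorem applies to limit sets of actual solutions, and that Hausdorff dimension cannot be replaced by topological dimension.

\begin{example}\label{ex2}
Let $f$ be a smooth vector field on $\R^3$. Let $v$ be a bounded solution of $v'=f(v)$ whose limit set $\Sigma$ has positive entropy, for instance a dense forward orbit in a suspended horseshoe. For $0<\alpha<1$, put $w:={}^{C}D^\alpha_{0^+}v$. This function is bounded because $v$ and $v'$ are bounded, and the pair $(v,w)$ solves
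\[
{}^{C}D^\alpha_{0^+}v=w,\qquad{}^{C}D^{1-\alpha}_{0^+}w=f(v),\qquad w(0)=0.
\]
Let $X$ be its limit set. For an element of $X$, the first component solves $v'=f(v)$, and it determines the second component through \eqref{entire}. Thus $(v,w)\mapsto v(0)$ conjugates the shift on $X$ to the flow on $\Sigma$. The topological dimension of $X$ is at most three, while $\dim_HX=\infty$ by Theorem \ref{main}.
\end{example}

\section*{Concluding remarks}

For fractional neutral equations with all orders in $(0,1)$ that satisfy (H1) and (H2), the two classical finiteness properties of attractors separate. The entropy remains finite, but the Hausdorff dimension, and hence the box-counting dimension, is finite only if the entropy is zero. A finite dimension computed from the picture of a chaotic solution in $\R^d$ therefore describes only a projection of its limit set.

We have not proved that any particular model, such as the fractional Lorenz system, has positive entropy. Hypothesis (H2) is used only in the linearization, and we do not know whether Theorem \ref{main} holds under (H1) alone.

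\end{document}
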